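\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\osc}{osc}

\begin{document}
\title{On coordinate Hit-and-Run over the lattice points of a convex body}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Coordinate Hit-and-Run has a direct analogue on the integer points of a convex
body $K\subset\R^n$: pick a coordinate, and resample it uniformly among the
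integers that keep the point in $K$. We ask how fine the lattice must be for
this walk to mix, when $rB_\infty\subseteq K\subseteq RB_\infty$ and $r\ge2$.
From an $M$-warm start, the walk is within $\eps+16Mn^2/r^2$ of uniform in total
variation after $O(n^4(R/r)^2\ln(M/\eps))$ steps. For $M\ge2$, an error of order
$\min\{1,Mn^2/r^2\}$ is unavoidable in the worst case, so the threshold lies at
$r$ of order $n$. A start at the centre behaves very differently. For large $n$
and every integer $2\le r\le e^{cn}$, there is a centrally symmetric polytope
with $R=O(r)$ on which the walk started at the origin stays at distance at least
$0.99$ from uniform for $e^{cn}$ steps. The continuous walk mixes in polynomial
time from the same point. In the other direction, for fixed accuracy,
$\ln r\ge C(n^2\ln^2n+n\ln(R/r))$ suffices for polynomial mixing from the origin.
\end{abstract}

\section{Introduction}

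\subsection{Background}
The coordinate Hit-and-Run (CHR) walk on a convex body $K$ repeatedly chooses a
coordinate direction and moves to a uniform point of the chord of $K$ in that
direction. Let $B_\infty=[-1,1]^n$, and suppose that
$rB_\infty\subseteq K\subseteq RB_\infty$. Narayanan and Srivastava~\cite{NS22},
and independently Laddha and Vempala~\cite{LV23}, proved that CHR mixes from a
warm start in time polynomial in $n$ and $R/r$. Narayanan, Rajaraman and
Srivastava~\cite{NRS25} removed the warm start. In particular, the walk mixes in
polynomial time from the origin. Kook and Vempala~\cite{KV26} recently proved a
much stronger bound on its spectral gap (Theorem~\ref{thm:KV} below).

In explaining why they keep the coordinate axes fixed, the authors
of~\cite{NS22} observe that CHR can also be run on the lattice points of $K$.
They do not analyse that walk, which we call the \emph{lattice walk}. It is the
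heat-bath dynamics for the uniform distribution on $K\cap\Z^n$. It is also a
model of CHR in fixed-point arithmetic with an exact membership test: keeping
$\beta$ bits after the binary point, in a body that contains $B_\infty$, amounts
to taking $r=2^\beta$. This raises the following question. \emph{How large must
$r$ be for the mixing theorems for CHR to hold for the lattice walk?}

The earlier work on lattice points that we know of treats other algorithms or
other regimes. Dyer, Frieze and Kannan~\cite{DFK91} walk on the cubes of a fine
grid that meet a smoothed version of the body. Kannan and Vempala~\cite{KV97}
sample the lattice points of a polytope with $m$ facets by rounding continuous
samples, provided that it contains a Euclidean ball of radius
$\Omega(n\sqrt{\log m})$. Diaconis and Sturmfels~\cite{DS98} obtain connected
walks by using a Markov basis as the set of moves, and Stanley and
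Windisch~\cite{SW16} prove rapid mixing results for such heat-bath walks in
fixed dimension. The effect of round-off on general Markov chains was studied by
Roberts, Rosenthal and Schwartz~\cite{RRS98}. We know of no mixing bound for the
lattice walk on general convex bodies in high dimension.

\subsection{Our contribution}
Let $\Omega=K\cap\Z^n$, let $\pi$ be the uniform distribution on $\Omega$, and let
$\mu_k$ be the law of the lattice walk after $k$ steps. We call $\mu_0$
\emph{$M$-warm} if $\mu_0\le M\pi$ pointwise. The lattice walk need not be
irreducible, so any general bound must contain an error term that does not decay
with $k$.

\begin{theorem}\label{thm:warm}
Let $n\ge2$ and $r\ge2$, and let $K\subset\R^n$ be a convex body with
$rB_\infty\subseteq K\subseteq RB_\infty$. There is a $T\le Cn^4(R/r)^2$ such that,
for every $M$-warm $\mu_0$ and every $k\ge0$,
\[
 d_{TV}(\mu_k,\pi)\le M\left(e^{-\lfloor k/2\rfloor/T}+\frac{16n^2}{r^2}\right).
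\]
\end{theorem}

More precisely, $T=9T_K+10n$, where $T_K$ is the relaxation time of continuous
CHR on $\{x:x+\frac12B_\infty\subseteq K\}$. Any improvement for the continuous
walk therefore carries over. The error term is quadratic in $n/r$, although a
fraction of order $n/r$ of the lattice points may lie on the boundary. The next
theorem shows that this is the correct order. It also determines the worst-case
size of the largest communicating class on both sides of the threshold.

\begin{theorem}\label{thm:sharp}
Let $n\ge3$ and $r\ge2$ be integers, and put $\psi=\min\{n/r,\,n^2/r^2\}$.
\begin{enumerate}
\item[(a)] For every convex body $K\supseteq rB_\infty$, the communicating class of
the origin has $\pi$-measure at least
$\max\{1-16n^2/r^2,\ e^{-5n/r}\}\ge e^{-C\psi}$.
\item[(b)] There is a polytope $K$ with $rB_\infty\subseteq K\subseteq5rB_\infty$ in
which every class has measure at most $e^{-c\psi}$. For every $M\ge2$, it has an
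$M$-warm start with $d_{TV}(\mu_k,\pi)\ge c\min\{1,Mn^2/r^2\}$ for all $k$.
\end{enumerate}
\end{theorem}

When $r$ is much larger than $n$, the walk started at the origin thus converges
to a nearly uniform distribution. In view of~\cite{NRS25}, one might expect it to
do so quickly once $r$ is a large enough polynomial in $n$. This is false, even
when $r$ is exponential in $n$.

\begin{theorem}\label{thm:cold}
Fix $\eps\in(0,1/2)$, and start the lattice walk at the origin.
\begin{enumerate}
\item[(a)] There are an absolute constant $\kappa$, and a constant $c_\eps>0$
depending only on $\eps$, with the following property. For all sufficiently
large $n$ and every integer $2\le r\le e^{c_\eps n}$, there is a centrally
symmetric polytope $K$ with $rB_\infty\subseteq K\subseteq\kappa rB_\infty$ such that
\[
 d_{TV}(\mu_k,\pi)\ge1-\eps\qquad\text{for all }k\le e^{c_\eps n}.
\]
\item[(b)] Let $n\ge2$ and $rB_\infty\subseteq K\subseteq RB_\infty$, and put
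$\Lambda=n^2\ln^2(n/\eps)+n\ln(R/r)$. If $\ln r\ge C\Lambda$, then
$d_{TV}(\mu_k,\pi)\le\eps$ for all $k\ge Cn^4(R/r)^2\Lambda$.
\end{enumerate}
\end{theorem}

In the language of fixed-point arithmetic, with $R/r$ bounded by a large
constant, the results read as follows. From an $O(1)$-warm start,
$\log_2n+\frac12\log_2(1/\eps)+O(1)$ bits suffice for a small error $\eps$, and
this is optimal in the worst case up to the additive constant. From the centre,
and for fixed $\eps$, the number of bits needed for polynomial mixing on all
bodies is at least $\Omega(n)$ and at most $O(n^2\ln^2n)$. We have not closed the
gap between these last two bounds.

\subsection{Technical overview and discussion}
A function on $\Omega$ extends to a step function on unit cells, a device in the
spirit of~\cite{DFK91}. The spectral gap of continuous CHR then controls the
function on all lattice points at distance at least $1$ from the boundary. On
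its own, this gives an error of order $n/r$.

To handle the boundary layer, we use the $\ell_\infty$-distance $\rho$ to the
boundary, which satisfies $\sum_i|\partial_i\rho|=1$. We split each lattice point
among its $n$ chords with weights given by $|\partial_i\rho|$. By concavity, each
chord receives bounded weight from the layer. If the chord reaches depth $3$, it
receives comparable weight from the interior, and can pass the estimate
outwards. The chords that do not reach this depth lie in the boundary layer of a
\emph{projection} of $K$. This is the source of the second factor $n/r$. The
result is a weak Poincar\'e inequality in the sense of R\"ockner and
Wang~\cite{RW01}, proved in Section~\ref{sec:chords}. Section~\ref{sec:tip} gives
the matching example.

The trap in Section~\ref{sec:trap} is built on the constraint
$\|y\|_1+2|\sum_iy_i|\le b$. Once the slack $b-\|y\|_1$ is moderately small, a
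coordinate that is still zero uses up a constant fraction of it when updated.
The second term of the constraint prevents a single update from returning more
than a constant multiple of the slack, much as a ridge stalls coordinate
descent. Early in the walk almost all coordinates are zero, so the slack shrinks
geometrically and reaches the lattice scale. Meanwhile, a second group of
coordinates acts as a clock. As these spread out, they lower $b$ by one unit for
an exponentially long time. If this happens when the slack is $1$, then $y$
cannot move.

The construction is tailored to $r$, its constants are poor, and it uses the
fact that the starting coordinates are exactly zero. We do not know what value
of $r$ is needed when the start is uniform on $rB_\infty\cap\Z^n$. The obstruction
belongs to the walk and not to the sampling problem: see
Remark~\ref{rem:anneal}.

\section{Preliminaries}

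\paragraph{Notation} The letters $c$ and $C$ stand for small and large positive
absolute constants, whose values may change between occurrences. Convex bodies
are compact. We write $\osc f=\max f-\min f$, and $\Pi_i$ for the projection that
deletes the $i$th coordinate. The \emph{cell} of $y\in\Z^n$ is
$Q_y=y+[-\frac12,\frac12)^n$. In this section and the next, $n\ge2$, $r\ge2$ and
$rB_\infty\subseteq K\subseteq RB_\infty$.

\subsection{The lattice walk}
A \emph{chord in direction $i$} is a non-empty set of the form
$\Omega\cap(y+\Z e_i)$. One step of the lattice walk chooses $i\in[n]$ uniformly
and moves to a uniform point of the chord in direction $i$ through the current
point. Its transition operator $P$ is an average of $n$ orthogonal projections in
$L^2(\pi)$. Hence $P$ is self-adjoint and $0\preceq P\preceq I$.

Let $f_\ell$ be the mean of $f:\Omega\to\R$ on a chord $\ell$, and put
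\[
 \cD_\ell(f)=\sum_{y\in\ell}(f(y)-f_\ell)^2,\qquad \cD(f)=\sum_\ell\cD_\ell(f),
\]
where the last sum is over the chords in all $n$ directions. The Dirichlet form
of the walk is $\cE(f)=\langle f,(I-P)f\rangle_\pi=\cD(f)/(n|\Omega|)$.

\subsection{Depth and the robust interior}
Let $h_K$ be the support function of $K$. Define the \emph{depth} of $x\in\R^n$,
and its superlevel sets, by
\[
 \rho(x)=\min_{\|a\|_1=1}\bigl(h_K(a)-\langle a,x\rangle\bigr),\qquad
 K_t=\{x:\rho(x)\ge t\}\quad(t\in\R).
\]
For $t\ge0$, the set $K_t$ is the robust interior $\{x:x+tB_\infty\subseteq K\}$
used in~\cite{NS22}. In particular $K_0=K$. The function $\rho$ is concave and
$1$-Lipschitz in $\|\cdot\|_\infty$. It satisfies $\rho(0)\ge r$ and tends to
$-\infty$ at infinity. Wherever $\rho$ is differentiable, its gradient is $-a$ for
a minimizing $a$. Therefore
\begin{equation}\label{eq:eik}
 \sum_{i=1}^n|\partial_i\rho|=1\quad\text{almost everywhere.}
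\end{equation}
Concavity along the segment to the origin gives
\begin{equation}\label{eq:homothety}
 \frac{r-t}{r-s}\,K_s\subseteq K_t\qquad(s\le t<r).
\end{equation}
Since $|\rho-\rho(y)|\le\frac12$ on $Q_y$, we have
$\vol K_{1/2}\le|\Omega|\le\vol K_{-1/2}$. If $r\ge4n$, then \eqref{eq:homothety}
also gives
\begin{equation}\label{eq:count}
 \vol K_{1/2}\ge(1-n/r)\vol K_{-1/2}\ge\tfrac34\vol K_{-1/2}.
\end{equation}
We call $\Omega^\circ=\{y\in\Z^n:\rho(y)\ge1\}$ the \emph{core}. It contains the
origin.

\subsection{The continuous walk}
Let $L$ be a convex body, and let $\mathsf P_i$ average a function over the
segments of $L$ parallel to $e_i$. The \emph{relaxation time} of continuous CHR on
$L$ is the least $T_0$ such that every $g\in L^2(L)$ with mean $\bar g$ satisfies
\begin{equation}\label{eq:relax}
 \int_L(g-\bar g)^2\le\frac{T_0}{n}\sum_{i=1}^n\int_L(g-\mathsf P_ig)^2 .
\end{equation}
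It is unchanged when $L$ is dilated.

\begin{theorem}[{\cite[Theorem 1.1]{KV26}}]\label{thm:KV}
If $n\ge2$ and $L$ contains a Euclidean unit ball, then the relaxation time of
continuous CHR on $L$ is at most $Cn^3C_{\rm PI}(L)$. Here $C_{\rm PI}(L)$ is the
Poincar\'e constant of the uniform distribution on $L$.
\end{theorem}

The Payne--Weinberger inequality~\cite{PW60,Beb03} gives
$C_{\rm PI}(L)\le\operatorname{diam}(L)^2$. The body $K_{1/2}$ contains a Euclidean
ball of radius $r/2$ and has diameter at most $2R\sqrt n$. Writing $T_K$ for its
relaxation time, we obtain
\begin{equation}\label{eq:T}
 T:=9T_K+10n\le Cn^4(R/r)^2 .
\end{equation}

\section{Chords and the boundary layer}\label{sec:chords}

Fix $f:\Omega\to\R$. Every point of $K_{1/2}$ lies in the cell of some
$y\in\Omega$. We may thus define $\tilde f$ on $K_{1/2}$ by setting $\tilde f=f(y)$
on $Q_y$. Let $\alpha$ be the mean of $\tilde f$ on $K_{1/2}$, and note that
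$|f-\alpha|\le\osc f$ on $\Omega$.

\begin{lemma}\label{lem:core}
$\displaystyle\sum_{y\in\Omega^\circ}(f(y)-\alpha)^2\le\frac{T_K}{n}\,\cD(f)$.
\end{lemma}
\begin{proof}
The cells of core points lie in $K_{1/2}$, so the left side is at most
$\int_{K_{1/2}}(\tilde f-\alpha)^2$. Apply \eqref{eq:relax} to $\tilde f$. Among
functions that do not depend on $x_i$, the function $\mathsf P_i\tilde f$ is the
closest to $\tilde f$ in $L^2(K_{1/2})$. One such function takes the value $f_\ell$
on the cells of each chord $\ell$ in direction $i$. Each cell has volume $1$, so
\[
 \int_{K_{1/2}}(\tilde f-\mathsf P_i\tilde f)^2
 \le\sum_{\ell\text{ in direction }i}\cD_\ell(f).
\]
Summing over $i$ proves the lemma.
\end{proof}

For $y\in\Omega$, define $w_i(y)=\int_{Q_y}|\partial_i\rho|$. By \eqref{eq:eik}, we
have $\sum_iw_i(y)=1$. Call a chord \emph{deep} if it contains a point of depth at
least $3$, and \emph{shallow} otherwise.

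\begin{lemma}\label{lem:weights}
Every chord $\ell$ in direction $i$ satisfies
$\sum_{y\in\ell\setminus\Omega^\circ}w_i(y)\le4$. If $\ell$ is deep, then also
$\sum_{y\in\ell\cap\Omega^\circ}w_i(y)\ge2$.
\end{lemma}
\begin{proof}
Consider the lines parallel to $e_i$ that pass through the cells of $\ell$. They
form a family of $(n-1)$-dimensional measure $1$, and $\rho$ is concave on each of
them.

On the cells of $\ell\setminus\Omega^\circ$ we have $-\frac12\le\rho\le\frac32$. A
concave function of one variable has variation at most $4$ on the set where it
takes values in an interval of length $2$. Integrating over the lines gives the
first bound.

If $\ell$ is deep, each of the lines contains a point with $\rho\ge\frac52$. The
variation of $\rho$ on the part of the line where $\rho\ge\frac32$ is then at least
$2$. That part is covered by the cells of $\ell\cap\Omega^\circ$, which gives the
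second bound.
\end{proof}

\begin{lemma}\label{lem:shallow}
If $r\ge4n$, the number $N$ of shallow chords, over all directions, is at most
$4(n/r)^2|\Omega|$.
\end{lemma}
\begin{proof}
Let $\ell$ be a shallow chord in direction $i$, and let $y\in\ell$. The unit cube
$\Pi_iQ_y$ lies in $\Pi_iK_{-1/2}$. It is disjoint from $\Pi_iK_{7/2}$, since
otherwise rounding a point of $K_{7/2}$ would give a point of $\ell$ of depth at
least $3$. Different chords in direction $i$ give disjoint cubes.

By \eqref{eq:homothety}, $\Pi_iK_{7/2}\supseteq(1-4/r)\,\Pi_iK_{-1/2}$. Using
Fact~\ref{fct:proj} and then \eqref{eq:count}, we get
\[
 N\le\frac{4n}{r}\sum_{i=1}^n\vol_{n-1}(\Pi_iK_{-1/2})
 \le\frac{4n}{r}\cdot\frac{n}{2r}\vol K_{-1/2}\le\frac{4n^2}{r^2}|\Omega|.\qedhere
\]
\end{proof}

We can now extend the estimate of Lemma~\ref{lem:core} to all of $\Omega$.

\begin{proposition}\label{prop:weak}
With $T$ as in \eqref{eq:T}, every $f:\Omega\to\R$ satisfies
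\[
 \Var_\pi f\le\E_\pi(f-\alpha)^2\le T\,\cE(f)+\frac{16n^2}{r^2}(\osc f)^2 .
\]
\end{proposition}
\begin{proof}
The claim is trivial if $r<4n$, so assume that $r\ge4n$. For a chord $\ell$ in
direction $i$, put
\[
 A_\ell=\sum_{y\in\ell\cap\Omega^\circ}w_i(y)(f(y)-\alpha)^2,\qquad
 A'_\ell=\sum_{y\in\ell\setminus\Omega^\circ}w_i(y)(f(y)-\alpha)^2 .
\]
Since the weights of each point add up to $1$, the sums $\sum_\ell A_\ell$ and
$\sum_\ell A'_\ell$ equal the sums of $(f-\alpha)^2$ over $\Omega^\circ$ and over
$\Omega\setminus\Omega^\circ$ respectively.

If $\ell$ is shallow, Lemma~\ref{lem:weights} gives $A'_\ell\le4(\osc f)^2$. If
$\ell$ is deep, the same lemma and the bound $w_i\le1$ give
\[
 2(f_\ell-\alpha)^2\le\sum_{y\in\ell\cap\Omega^\circ}w_i(y)(f_\ell-\alpha)^2
 \le2\cD_\ell(f)+2A_\ell,
\]
and hence
\[
 A'_\ell\le2\cD_\ell(f)+8(f_\ell-\alpha)^2\le10\cD_\ell(f)+8A_\ell .
\]
Summing over all chords and adding the contribution of the core, we find
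\[
 \sum_{y\in\Omega}(f(y)-\alpha)^2
 \le9\sum_{y\in\Omega^\circ}(f(y)-\alpha)^2+10\cD(f)+4N(\osc f)^2 .
\]
Apply Lemmas~\ref{lem:core} and~\ref{lem:shallow}, and divide by $|\Omega|$.
\end{proof}

\section{A body with an isolated tip}\label{sec:tip}

A corner of a polygon can be an isolated state of the lattice walk. We use
further coordinates to concentrate the measure near such a corner.

\begin{lemma}\label{lem:tip}
Let $r\ge2$ and $3\le m\le2r+2$ be integers. There is a polytope $H\subset\R^m$
with $rB_\infty\subseteq H\subseteq5rB_\infty$ in which some union of communicating
classes has measure $p$ satisfying $c(m/r)^2\le p\le1/2$.
\end{lemma}
\begin{proof}
Write points as $(3r-u,\,3r-v,\,z)$ with $z\in\R^{m-2}$. Define $H$ by
\[
 u\le2v,\qquad v\le2u,\qquad u\le4r,\qquad\|z\|_\infty\le5r-u .
\]
On $rB_\infty$ we have $u,v\in[2r,4r]$, so all four constraints hold there. On $H$
we have $0\le u\le4r$ and $0\le v\le8r$, so $H\subseteq5rB_\infty$. In $H$, each of
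$u=0$ and $v=0$ implies the other. The walk can therefore neither enter nor
leave the set of lattice points with $u=v=0$. Let $p$ be the measure of this set.

Let $N_u$ count the lattice points with a given value of $u$. Then
$N_0=(10r+1)^{m-2}$ and $N_1=2(10r-1)^{m-2}$. Put $x=2(m-2)/(10r+1)$, so that
$x\le2/5$. We have $N_1\ge2(1-x)N_0\ge N_0$, and hence $p\le1/2$. For every $u$,
\[
 N_u\le(2u+1)(10r+1-2u)^{m-2}\le(2u+1)e^{-xu}N_0 .
\]
Summing gives $1/p\le2/(1-e^{-x})^2\le8/x^2$. Finally, $x\ge2m/(33r)$.
\end{proof}

\section{A trap for the walk started at the centre}\label{sec:trap}

Fix the constants $\theta=10^{-4}$ and $\kappa=2000/\theta$. Throughout this
section, $m$ is larger than a suitable absolute constant, $r$ is an integer with
$2\le r\le e^{\theta m/800}$, and
\[
 R=\kappa r,\qquad b=4mr+1 .
\]
For $y,z\in\R^m$, define
\[
 S(y)=\sum_iy_i,\qquad\phi(y)=\|y\|_1+2|S(y)|,\qquad W(z)=\|z\|_1/R .
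\]
Our body is the centrally symmetric polytope
\[
 K^*=\bigl\{(y,z)\in[-R,R]^{2m}:\ \phi(y)+W(z)/m\le b+\theta\bigr\}.
\]
It contains $rB_\infty$, since $\phi\le3mr\le b-1$ and $W\le m$ on that cube. As
$\phi$ takes integer values on $\Z^m$, a lattice point of $[-R,R]^{2m}$ lies in
$K^*$ exactly when
\begin{equation}\label{eq:door}
 \phi(y)\le b-1,\qquad\text{or}\qquad\phi(y)=b\ \text{ and }\ W(z)\le\theta m .
\end{equation}

We first study the two groups of coordinates separately. Let $(Y_j)$ be the
lattice walk on $\{y\in[-R,R]^m:\phi(y)\le b\}$, started at $0$. Define the
\emph{slack} $F(y)=b-\|y\|_1$. The constraint $\phi\le b$ then reads $2|S|\le F$.

\begin{lemma}\label{lem:slack}
If $\theta m/2\le j\le m/1000$, then $\Prob[F(Y_j)\le202]\ge1/2$.
\end{lemma}
\begin{proof}
We use the potential $V=R(e^{F/R}-1)$. With $s=\min\{F,R\}$, Fact~\ref{fct:exp}
gives
\[
 F\le V\qquad\text{and}\qquad\tfrac12se^{F/R}\le V\le se^{F/R}.
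\]
Primes denote values after one step, so that
$V'-V=Re^{F/R}(e^{(F'-F)/R}-1)$.

\smallskip\noindent\textbf{Case 1: the chosen coordinate is non-zero.} Suppose
that it changes by $\Delta$. Then
\[
 2|\Delta|-2|S|\le2|S'|\le F'\le F+|\Delta|,
\]
so $|\Delta|\le F+2|S|\le2F$. Thus $F'-F\le\min\{R,2F\}\le2s$. It follows that
$V'\le V+4se^{F/R}\le9V$.

\smallskip\noindent\textbf{Case 2: the chosen coordinate is zero.} Its new value
$t$ is uniform on the integers with $|t|\le R$ and $|t|+2|S+t|\le F$. If $St\le0$,
then
\[
 |t|+2|S+t|=\max\{2|S|-|t|,\ 3|t|-2|S|\}.
\]
So the allowed values include $0$ and an integer of absolute value
$\lfloor s/3\rfloor$. When $F\ge3$, we have $\lfloor s/3\rfloor\ge s/6$, and
Fact~\ref{fct:mean} gives $\E|t|\ge s/24$. Since $F'=F-|t|$,
\[
 \E V'\le V-\tfrac12e^{F/R}\,\E|t|\le(1-\tfrac1{48})V .
\]
When $F<3$, we have $V'\le V\le48$. In both situations,
$\E V'\le(1-\frac1{48})V+1$.

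\smallskip
During the first $m/1000$ steps, Case 1 has conditional probability at most
$1/1000$. For these steps, therefore,
\[
 \E V'\le\left(1-\tfrac1{48}+\tfrac9{1000}\right)V+1\le\left(1-\tfrac1{100}\right)V+1 .
\]
The initial value $V_0$ satisfies
\[
 \ln V_0\le\ln\kappa+\ln r+\frac bR
 \le\frac{\theta m}{800}+\frac{\theta m}{800}+\frac{5m}{\kappa}=\frac{\theta m}{200}.
\]
For $j$ in the stated range, we conclude that
$\E F(Y_j)\le e^{-j/100}V_0+100\le101$. Markov's inequality completes the proof.
\end{proof}

Let $(Z_j)$ be the lattice walk on the cube $[-R,R]^m$. An update replaces the
contribution $|z_i|/R$ to $W$ by an independent $U\in[0,1]$, and
$\E U=(R+1)/(2R+1)\ge1/2$.

\begin{lemma}\label{lem:clock}
If $W(Z_0)\ge\theta m+1$, then with probability at least $1/2$ we have
$W(Z_j)>\theta m$ for all $j\le e^{m/5}$.
\end{lemma}
\begin{proof}
By Fact~\ref{fct:exp}, $\E e^{-U}\le0.69$, and one step satisfies
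\[
 \E e^{-W'}=e^{-W}\,\E e^{-U}\cdot\frac1m\sum_ie^{|z_i|/R}
 \le0.69\,\bigl(1+(e-1)W/m\bigr)e^{-W}.
\]
This is at most $e^{-W}$ if $W\le m/4$. If $W>m/4$, then $e^{-W'}\le e^{1-m/4}$.
Hence $e^{-W(Z_j)}-je^{1-m/4}$ is a supermartingale. By optional stopping, the
probability of reaching $W\le\theta m$ within $e^{m/5}$ steps is at most
\[
 e^{\theta m}\bigl(e^{-\theta m-1}+e^{m/5}e^{1-m/4}\bigr)\le1/2 .\qedhere
\]
\end{proof}

Call a lattice point $(y,z)$ of $K^*$ \emph{sparse} if $y$ has at most $m/100$
non-zero coordinates.

\begin{proposition}\label{prop:trap}
The sparse points have measure at most $2^{-m}$. There is an absolute constant
$p_0>0$ such that, with probability at least $p_0$, the lattice walk on $K^*$
started at the origin visits only sparse points during its first $e^{m/5}$ steps.
\end{proposition}
\begin{proof}
For each $z\in[-R,R]^m\cap\Z^m$, at least $(2r+1)^m$ values of $y$ are allowed. At
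most $2^m(\kappa(2r+1))^{m/100}$ of them give sparse points. Since
$\kappa^{1/100}<1.2$ and $(2r+1)^{0.99}>4.9$, the first claim follows. We prove the
second in three steps.

\smallskip\noindent\textbf{Step 1: the slack becomes small.} Let $\tau$ be the
first time at which $W>\theta m-1$. A step changes $W$ by at most $1$, so
$W\le\theta m$ at time $\tau$. By \eqref{eq:door}, the two groups of coordinates do
not constrain each other up to that time. We can therefore generate the walk up
to time $\tau$ from three independent sources: the walk $(Y_j)$, the walk $(Z_j)$
started at $0$, and fair coins that decide which of the two moves next. Let $I$
and $J$ be the numbers of $z$-steps and $y$-steps up to time $\tau$. Both are
independent of $(Y_j)$, and $I$ is also independent of the coins.

Clearly $I>\theta m-1$. Each of the first $\lceil4\theta m\rceil$ $z$-steps repeats
an earlier coordinate with conditional probability at most $1/1000$. With
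probability $1-o(1)$ as $m\to\infty$, these steps therefore update at least
$3\theta m$ distinct coordinates. Given which coordinates were chosen, the
updated ones make independent contributions to $W$, distributed as $U$. By
Hoeffding's inequality, $I\le\lceil4\theta m\rceil$ with probability $1-o(1)$,
uniformly in $r$. The law of large numbers for the coins then gives
$\theta m/2\le J\le5\theta m$ with probability $1-o(1)$.

Now condition on $I$ and $J$, and apply Lemma~\ref{lem:slack}. With probability at
least $1/4$, the following all hold at time $\tau$:
\[
 F\le202,\qquad\theta m-1<W\le\theta m,\qquad I,J\le m/1000 .
\]

\smallskip\noindent\textbf{Step 2: the clock passes its threshold while the slack
is $1$.} On this event, we prescribe the next few moves. Each of them updates a
coordinate that is currently zero.

First, set a $y$-coordinate to $-S$. This is allowed because $|S|\le F/2\le101$.
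Afterwards $S=0$, so $\|y\|_1$ is even and $F$ is a positive odd number. Next, as
long as $F\ge3$, set one $y$-coordinate to $1$ and then another to $-1$. Both moves
respect $2|S|\le F$, and together they restore $S=0$ and lower $F$ by $2$. After at
most $203$ moves in all, we have $S=0$ and $F=1$, that is,
$\phi(y)=\|y\|_1=b-1$.

By \eqref{eq:door}, every $z$ in the cube is now allowed. Set four
$z$-coordinates to values of absolute value at least $R/2$. This gives
$W>\theta m+1$.

At each of these moves, a zero coordinate of the required group is chosen with
probability at least $1/3$. A prescribed $y$-value is then drawn with probability
at least $1/405$, since the new value satisfies $|t|\le F\le202$. A suitable
$z$-value is drawn with probability at least $1/2$. The whole sequence thus has
conditional probability at least an absolute constant.

\smallskip\noindent\textbf{Step 3: $y$ is frozen.} From the state just reached,
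changing a $y$-coordinate by an integer $\Delta\ne0$ would give
\[
 \phi\ge(b-1-|\Delta|)+2|\Delta|\ge b .
\]
By \eqref{eq:door}, this is forbidden while $W>\theta m$. Until that condition
fails, $y$ stays fixed and the $z$-steps follow the walk on the cube. By
Lemma~\ref{lem:clock}, it holds for $e^{m/5}$ further steps with probability at
least $1/2$. In that case at most $m/1000+203\le m/100$ of the $y$-coordinates
ever leave zero during the first $e^{m/5}$ steps.
\end{proof}

\section{Mixing time of the lattice walk}

We now deduce the three theorems.

\begin{proof}[Proof of Theorem~\ref{thm:warm}]
Put $\delta=16n^2/r^2$. Let $f$ satisfy $\osc f\le1$, and let $v_j=\Var_\pi(P^jf)$.
Since $P^2\preceq P$, we have $v_{j+1}\le v_j-\cE(P^jf)$. Since $\osc(P^jf)\le1$,
Proposition~\ref{prop:weak} gives $\cE(P^jf)\ge(v_j-\delta)/T$. Hence
$v_{j+1}-\delta\le(1-1/T)(v_j-\delta)$, and so
\[
 v_j\le\delta+e^{-j/T}.
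\]
Let $h=\mu_0/\pi$, so that $\osc h\le M$, and let $j=\lfloor k/2\rfloor$. For every
$A\subseteq\Omega$, self-adjointness and the Cauchy--Schwarz inequality give
\[
 \mu_k(A)-\pi(A)=\operatorname{Cov}_\pi\bigl(P^jh,\,P^{k-j}\mathbf 1_A\bigr)
 \le M\bigl(\delta+e^{-j/T}\bigr).
\]
The bound on $T$ is \eqref{eq:T}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
(a) Let $f$ be the indicator of the class of the origin, so that $\cD(f)=0$. By
Lemma~\ref{lem:core}, $f=\alpha$ on the core. The core contains the origin, so
$\alpha=1$. Proposition~\ref{prop:weak} now shows that the other classes have
total measure at most $16n^2/r^2$.

Moreover, the class of the origin contains the core, whose cells cover
$K_{3/2}$. By \eqref{eq:homothety}, for $r\ge2$,
\[
 \pi(\Omega^\circ)\ge\frac{\vol K_{3/2}}{\vol K_{-1/2}}
 \ge\left(1-\frac2{r+1/2}\right)^n\ge e^{-5n/r}.
\]
To obtain $e^{-C\psi}$, use the first bound when $n/r\le1/8$ and the second
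otherwise.

(b) Let $m=\min\{n,2r+2\}$ and $L=\lfloor n/m\rfloor$. Let $K$ be the product of $L$
copies of the polytope $H$ from Lemma~\ref{lem:tip} with $[-r,r]^{n-mL}$. The walk
never changes whether a given factor lies in the distinguished set of measure
$p\le1/2$. Every class therefore has measure at most $(1-p)^L\le e^{-pL}$, and
$pL\ge cmn/r^2\ge c\psi$.

Let $A$ be the event that the first factor lies in the distinguished set. Let
$\mu_0$ spread mass $\min\{1,Mp\}$ uniformly over $A$, and the remaining mass
uniformly over its complement. Then $\mu_0$ is $M$-warm, and for every $k$,
\[
 \mu_k(A)-\pi(A)=\min\{1,Mp\}-p\ge\tfrac12\min\{1,Mp\}\ge c\min\{1,Mn^2/r^2\}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cold}]
(a) Choose an integer $L$ with $(1-p_0)^L\le\eps/2$. Put
$m=\lfloor n/(2L)\rfloor$ and $c_\eps=\theta/(3200L)$. For large $n$ we have
$c_\eps n\le\theta m/800$, so Section~\ref{sec:trap} applies. Let $K$ be the product
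of $L$ copies of $K^*$ with $[-r,r]^{n-2mL}$.

When each factor is observed only at its own updates, the $L$ factors perform
independent lattice walks on $K^*$. Each makes at most $k$ steps by time $k$. By
Proposition~\ref{prop:trap}, at any time $k\le e^{m/5}$, some factor is at a sparse
point with probability at least $1-\eps/2$. Under $\pi$, this event has probability
at most $L2^{-m}$, which is at most $\eps/2$ for large $n$.

(b) As in the treatment of a point start in~\cite[Corollary 6.5]{NRS25}, we wait
until every coordinate has been updated and then bound the warmness. Put
\[
 t_0=\lceil n\ln(8n/\eps)\rceil,\qquad\lambda=\frac{\eps}{32t_0},\qquad D=r\lambda^{t_0}.
\]
The hypothesis on $r$ ensures that $D\ge1/\lambda$.

Consider a step from a point $y$ with $\rho(y)\ge1/\lambda$. Suppose that the
segment of $K$ through $y$ in the chosen direction extends to distances $s_+$ and
$s_-$ on the two sides, and let $s=s_++s_-$. Then $s\ge2/\lambda$, and the segment
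contains at least $s-1\ge s/2$ lattice points. By concavity, the depth is below
$\lambda\rho(y)$ only within distance $\lambda s_\pm$ of the two ends. At most
$\lambda s+2$ lattice points lie there. Hence the depth falls below
$\lambda\rho(y)$ with probability at most $2\lambda+4/s\le4\lambda$.

Let $E$ be the event that, during the first $t_0$ steps, every coordinate is
chosen and the depth stays at least $D$. A union bound gives
\[
 \Prob[E^c]\le ne^{-t_0/n}+4\lambda t_0\le\eps/4 .
\]
Fix $x\in\Omega$, and condition on the sequence of chosen coordinates. For $E$ to
occur with the walk at $x$ at time $t_0$, the last update of each coordinate $i$
must draw the value $x_i$ from a chord with at least $D$ points. This has
probability at most $D^{-n}$. Conditioned on $E$, the law at time $t_0$ is
therefore $M$-warm, with
\[
 M=2(3R/D)^n,\qquad\ln M\le C\Lambda .
\]
Theorem~\ref{thm:warm} now gives, for $k\ge t_0$,
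\[
 d_{TV}(\mu_k,\pi)\le\frac\eps4+Me^{-\lfloor(k-t_0)/2\rfloor/T}+\frac{16Mn^2}{r^2}.
\]
If the constant in the theorem is large enough, each of the last two terms is at
most $\eps/4$.
\end{proof}

\begin{remark}\label{rem:anneal}
The standard device of growing the body in stages~\cite{DFK91} avoids the trap.
Suppose that $r\ge4n$, and let $K^{(j)}=K\cap(1+1/n)^jrB_\infty$. The lattice points
of $K^{(0)}$ can be sampled directly. By \eqref{eq:count}, the uniform distribution
on the lattice points of $K^{(j)}$ is $5$-warm for the walk on $K^{(j+1)}$. There are
$O(n\ln(eR/r))$ stages, and their errors add. By Theorem~\ref{thm:warm}, this
procedure reaches error $\eps$ in polynomially many steps once
$r\ge Cn^{3/2}\sqrt{\ln(eR/r)/\eps}$.
\end{remark}

\appendix
\section{Some standard inequalities}

\begin{fact}\label{fct:proj}
If a convex body $L\subset\R^n$ contains $rB_\infty$, then
$\sum_i\vol_{n-1}(\Pi_iL)\le\frac n{2r}\vol L$.
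\end{fact}
\begin{proof}
Add the segments $[-te_i,te_i]$ to $L$ one at a time. The $i$th addition increases
the volume by at least $2t\vol_{n-1}(\Pi_iL)$. The final body $L+tB_\infty$ lies in
$(1+t/r)L$. Compare volumes, divide by $t$, and let $t\downarrow0$.
\end{proof}

\begin{fact}\label{fct:mean}
If $t$ is uniform on an interval of integers that contains $0$, and $q$ is the
largest absolute value in the interval, then $\E|t|\ge q/4$.
\end{fact}
\begin{proof}
The interval has at most $2q+1$ points, and their absolute values add up to at
least $q(q+1)/2$.
\end{proof}

\begin{fact}\label{fct:exp}
For $0\le x\le1$, convexity of the exponential gives
\[
 e^x\le1+(e-1)x\le1+2x\qquad\text{and}\qquad e^{-x}\le1-(1-1/e)x\le1-x/2 .
\]
\end{fact}

\end{document}
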